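\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf Two-Player Optimal Control with One-Step Delay and
Power Constraints: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the finite-horizon linear quadratic control of two coupled
subsystems with a one-step communication delay and bounds on expected power.
A theorem of Causevic, Ugo Abara and Hirche states that, at optimal dual
variables, the problem splits into three linear covariance problems with
explicit solutions. We prove it by completing one square and perturbing one
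multiplier at a time, with no appeal to team theory or to a strong duality
theorem. The initial states and disturbances need only be independent, zero-mean
and square-integrable. As in the original statement, optimal dual variables are
taken as given; they exist under strict feasibility. The printed statement needs
three corrections, which we make and show to be necessary.
\end{abstract}

\section{INTRODUCTION}

Controllers in power grids and vehicle platoons act on local measurements before
news from their neighbors arrives, and they do so with limited actuators. The
basic model with both features has two players, a delay of one step, a quadratic
cost and bounds on expected quadratic forms of the state and input.

When players hold different information, linear policies can be suboptimal even
in a linear quadratic Gaussian problem \cite{wit}. They are optimal if the
information is partially nested \cite{hochu}, and explicit solutions for delay
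patterns without power constraints are found in \cite{sandell,ld,ll}. Power
constraints are treated by covariance selection in \cite{gat10}. In
\cite{gat15}, linear policies are shown to remain optimal for Gaussian teams
with such constraints, by means of a static reduction, Radner's theorem and a
minimax theorem.

The result studied here is Theorem~1 of Causevic, Ugo Abara and Hirche
\cite{cuh}. Their derivation uses partial nestedness to fix a linear form of the
input and then passes to a semidefinite program. It invokes strong duality for
that program, solves the dual matrix inequality following \cite{gat10}, and
finally decomposes the Lagrangian. A later article \cite{cuh22} considers
strongly connected networks; it lies outside our scope and our comparison.

The contribution of this paper is a proof in which only the last of these steps
remains. We decompose the Lagrangian of an \emph{arbitrary} policy, so linearity
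need not be known in advance. One explicit policy minimizes all three parts at
once, which also identifies the optimal matrix multipliers. This policy is
continuous in the power multipliers, and a one-line inequality then takes the
place of strong duality. The theorem cannot hold literally as printed in
\cite{cuh}: the domain of the local sub-problems, the weights in the gains and
the state covariance recursion must be corrected. None of these corrections
restricts the class of systems.

The individual devices are known. The state decomposition is that of
\cite{ld,cuh}, and completion of squares is classical \cite{astrom}. Splitting a
general input into its conditional mean and local residuals follows the
elementary proof of Afshari and Mahajan \cite{am} for a different, unconstrained
model; their preliminary reduction of the policy class is not needed here. The
perturbation step is the envelope argument underlying \cite{danskin}, followed
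by the sufficiency argument of \cite{everett}. Continuity in the multiplier is
used for a centralized risk-constrained problem in \cite{tsiamis}. No result of
these works is assumed below.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:dec}
decomposes its Lagrangian. Section~\ref{sec:dual} proves the theorem and explains
the corrections, and Section~\ref{sec:end} concludes.

\section{Problem setting}
\label{sec:problem}

Two players $j=1,2$ control the system
\begin{equation}
x(k+1)=Ax(k)+Bu(k)+w(k),\quad 0\le k<T,
\label{eq:sys}
\end{equation}
where $x=(x_1,x_2)$, $u=(u_1,u_2)$ and $w=(w_1,w_2)$ are stacked column vectors.
Put $\omega(0)=x(0)$ and $\omega(k)=w(k-1)$ for $k\ge1$. The vectors
$\omega_j(k)$ are mutually independent, with zero mean and finite, possibly
singular, covariances $\Sigma^j(k)$.\footnote{The wording in \cite{cuh} is
``pair-wise independent''. We read it as mutual independence, as used in (11)
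and (14) there.} We write
$\Sigma(k)=\mathrm{diag}(\Sigma^1(k),\Sigma^2(k))$. In the notation of
\cite{cuh}, $\Sigma(0)=\Sigma_x$ and $\Sigma(k)=\Sigma_w$ for $k\ge1$.

The common information and the information of player $j$ are
\begin{equation*}
\mathcal I^0_k=\{x(0:k-1),u(0:k-1)\},\quad
\mathcal I^j_k=\{\mathcal I^0_k,x_j(k)\}.
\end{equation*}
A policy $\gamma$ consists of measurable maps
$u_j(k)=\gamma^j_k(\mathcal I^j_k)$. Policies with almost surely equal
trajectories are identified. With $z(k)=(x(k),u(k))$ for $k<T$ and $z(T)=x(T)$,
the cost and the excess powers are
\begin{align*}
J(\gamma)&=\E\Big[\sum_{k<T}z(k)^\top Qz(k)+x(T)^\top Q_Tx(T)\Big],\\
c^i_k(\gamma)&=\E[z(k)^\top W_iz(k)]-p^i_k,\quad 1\le i\le M,\ k<T,
\end{align*}
where $Q,Q_T,W_i\succeq0$ and $Q_{uu}\succ0$. Collecting the $c^i_k$ and $p^i_k$
in vectors $c$ and $p$, the problem is
\begin{equation}
J^\star=\inf_\gamma\,\{J(\gamma):c(\gamma)\le0\}.
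\label{eq:problem}
\end{equation}

We have $z^\top Qz\ge v^\top Q_{uu}v$ for $v=u+Q_{uu}^{-1}Q_{ux}x$. By induction
on $k$, a bound on $J$ therefore bounds every $\E\|z(k)\|^2$. Thus nothing is
lost by admitting only square-integrable policies, as we do from now on. For
multipliers $\tau=(\tau_i(k))\ge0$, the Lagrangian is
\begin{equation*}
\Lambda(\gamma,\tau)=J(\gamma)+\tau^\top c(\gamma).
\end{equation*}

\section{Information decomposition}
\label{sec:dec}

\subsection{Covariance Decomposition for Arbitrary Policies}

Let $\hat x(0)=0$ and $\hat x(k+1)=Ax(k)+Bu(k)$, so that
$x(k)=\hat x(k)+\omega(k)$. At time $k$ both players know $\hat x(k)$, and
player $j$ also knows $\omega_j(k)$. Given any policy, put $z_j=(x_j,u_j)$ and
\begin{align*}
z^0(k)&=\E[z(k)\mid\mathcal I^0_k],\\
z^j(k)&=z_j(k)-\E[z_j(k)\mid\mathcal I^0_k],\quad j=1,2.
\end{align*}
For $l=0,1,2$ we write $z^l=(x^l,u^l)$ and call the second moments
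\begin{equation*}
V^l(k)=\E[z^l(k)z^l(k)^\top]=
\begin{bmatrix}V^l_{xx}(k)&V^l_{xu}(k)\\V^l_{ux}(k)&V^l_{uu}(k)\end{bmatrix}
\end{equation*}
the covariances of the policy. At $k=T$ only the $xx$ block is present.

For a square matrix $\Theta$ acting on $z$, let $\Theta^0=\Theta$ and let
$\Theta^j$ be its principal submatrix on the coordinates $z_j$. Likewise
$(A_0,B_0)=(A,B)$, while $A_j$ and $B_j$ are the block columns that multiply
$x_j$ and $u_j$.

\begin{lemma}[Orthogonality]
\label{lem:orth}
For every policy, $x^0=\hat x$, $x^j=\omega_j$, and
$\E[z^l(k)z^{l'}(k)^\top]=0$ for $l\ne l'$. Consequently
\begin{equation}
\E[z(k)^\top\Theta z(k)]=\sum_{l=0}^2\tr(\Theta^lV^l(k)).
\label{eq:split}
\end{equation}
\end{lemma}

\begin{proof}
Since $\mathcal I^0_k$ is a function of $\omega(0:k-1)$, the variables
$\mathcal I^0_k$, $\omega_1(k)$, $\omega_2(k)$ are independent. This gives
$x^0=\hat x$ and $x^j=\omega_j$. Conditionally on $\mathcal I^0_k$, the vector
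$z^0(k)$ is constant and $z^j(k)$ is a zero-mean function of $\omega_j(k)$
alone. Hence all cross moments vanish, and \eqref{eq:split} follows by expanding
the quadratic form.
\end{proof}

In particular, the sequence $V^l=V^l(0:T)$ belongs to $\mathcal V^l$, where
\begin{align*}
\mathcal V^0&=\{V^0: V^0(k)\succeq0\ \ \forall k\},\\
\mathcal V^j&=\{V^j: V^j(k)\succeq0,\ V^j_{xx}(k)=\Sigma^j(k)\ \ \forall k\}.
\end{align*}

\subsection{Equivalent Form of the Lagrangian}

For $\tau\ge0$ and any symmetric matrices $S=S(0:T)$ define, for $k<T$,
\begin{align*}
Q(k)&=Q+\textstyle\sum_i\tau_i(k)W_i,\\
Z(k)&=Q(k)+[A\ B]^\top S(k+1)[A\ B]
-\begin{bmatrix}S(k)&0\\0&0\end{bmatrix},
\end{align*}
and set $Z(T)=Q_T-S(T)$. The costs of the three sub-problems are
\begin{equation}
J^l(V^l,S,\tau)=\frac{\kappa(S,\tau)}{3}+\sum_{k=0}^T\tr(Z^l(k)V^l(k)),
\label{eq:Jl}
\end{equation}
where $\kappa(S,\tau)=\sum_{k=0}^T\tr(S(k)\Sigma(k))-\tau^\top p$. These are the
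functions in \cite[(28)]{cuh}, with terms collected and with signs as in the
Lagrangian \cite[(23)]{cuh}.

\begin{proposition}
\label{prop:lag}
For every policy $\gamma$ with covariances $V^l$, every $S$ and every
$\tau\ge0$,
\begin{equation*}
\Lambda(\gamma,\tau)=\sum_{l=0}^2J^l(V^l,S,\tau).
\end{equation*}
\end{proposition}

\begin{proof}
The vector $\omega(k)$ has zero mean and is independent of $\hat x(k)$, so
\begin{multline*}
\E[\hat x(k)^\top S(k)\hat x(k)-x(k)^\top S(k)x(k)]\\
+\tr(S(k)\Sigma(k))=0 .
\end{multline*}
Add these expressions for $k=0,\dots,T$ to $\Lambda$. As $\hat x(0)=0$ and
$\hat x(k+1)=[A\ B]z(k)$, the result is
$\kappa+\sum_{k=0}^T\E[z(k)^\top Z(k)z(k)]$. Now apply \eqref{eq:split}.
\end{proof}

\section{Optimization via Dual Decomposition}
\label{sec:dual}

The dual function is
\begin{equation*}
D(S,\tau)=\sum_{l=0}^2\ \inf_{V^l\in\mathcal V^l}J^l(V^l,S,\tau).
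\end{equation*}
Optimal dual variables are maximizers of $D$ over symmetric $S$ and $\tau\ge0$.
We do not assume that the maximum equals $J^\star$.

\subsection{Computation of the Matrix Multipliers}

Given $\tau\ge0$, let $S_\tau$ be the sequence defined backwards from
$S(T)=Q_T$ by
\begin{equation}
\begin{aligned}
Y_l(k)&=B_l^\top S(k+1)B_l+Q^l_{uu}(k),\\
L_l(k)&=Y_l(k)^{-1}\big(B_l^\top S(k+1)A_l+Q^l_{ux}(k)\big),\\
S(k)&=A^\top S(k+1)A+Q_{xx}(k)\\
&\qquad-L_0(k)^\top Y_0(k)L_0(k).
\end{aligned}
\label{eq:ric}
\end{equation}
If $S(k+1)\succeq0$, then $Y_l(k)\succ0$, and $S(k)\succeq0$ because it is a
Schur complement in $Q(k)+[A\ B]^\top S(k+1)[A\ B]\succeq0$. So the recursion is
well defined. Let $\gamma_\tau$ be the policy
\begin{equation}
u(k)=-L_0(k)\hat x(k)
-\begin{bmatrix}L_1(k)\omega_1(k)\\L_2(k)\omega_2(k)\end{bmatrix}
\label{eq:law}
\end{equation}
and put $g(\tau)=\Lambda(\gamma_\tau,\tau)$. The gains are continuous in $\tau$.
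Under $\gamma_\tau$, the vector $z(k)$ is linear in $\omega(0:k)$ with
coefficients polynomial in the gains. Hence $c(\gamma_\tau)$ and $g(\tau)$ are
continuous on $\tau\ge0$.

\begin{lemma}[Completion of squares]
\label{lem:square}
For every $\tau\ge0$, every $S$ and every policy $\gamma$,
\begin{equation}
D(S,\tau)\le g(\tau)=D(S_\tau,\tau)\le\Lambda(\gamma,\tau).
\label{eq:chain}
\end{equation}
The last inequality is an equality exactly when $\gamma=\gamma_\tau$.
\end{lemma}

\begin{proof}
Both inequalities follow from Proposition~\ref{prop:lag}, applied to
$\gamma_\tau$ and to $\gamma$. Now take $S=S_\tau$, so that $Z(T)=0$. For $k<T$,
omitting the time index, we have $Z^l_{uu}=Y_l$ and $Z^l_{ux}=Y_lL_l$. With
$K_l=[L_l\ \ I]$ and $R_l=Z^l_{xx}-L_l^\top Y_lL_l$, this gives
\begin{equation}
\tr(Z^lV^l)=\tr(R_lV^l_{xx})+\tr(Y_lK_lV^lK_l^\top).
\label{eq:square}
\end{equation}
The first term is constant on $\mathcal V^l$: for $l=0$ because $R_0=0$ by
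\eqref{eq:ric}, and for $l=1,2$ because $V^l_{xx}$ is fixed. The second term is
nonnegative. For the covariances of a policy it equals
$\E\|Y_l^{1/2}(u^l+L_lx^l)\|^2$, which vanishes for all $l$ and $k$ exactly when
\eqref{eq:law} holds almost surely. Thus $\gamma_\tau$, and no other policy,
attains all three infima in $D(S_\tau,\tau)$. Proposition~\ref{prop:lag} now
gives the remaining claims.
\end{proof}

\subsection{Optimal Power-constrained Control}

The following is \cite[Theorem~1]{cuh}, with the corrections discussed in
Section~\ref{sec:interp}.

\begin{theorem}[Decomposition and optimal covariances]
\label{thm:main}
Consider the two-player problem \eqref{eq:problem} under the assumptions of
Section~\ref{sec:problem}, and let $(S,\tau)$ be optimal dual variables.
\begin{enumerate}[$i$.]
\item The problem splits into three independent sub-problems with costs linear
in their covariances:
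\begin{equation}
J^\star=\sum_{l=0}^2\ \min_{V^l\in\mathcal V^l}J^l(V^l,S,\tau).
\label{eq:sum}
\end{equation}
A policy solves \eqref{eq:problem} if and only if its covariances attain these
three minima, and $\gamma_\tau$ is the unique such policy.
\item The pair $(S_\tau,\tau)$ is also dual optimal. With its gains
\eqref{eq:ric}, the optimal covariances are given by
\begin{align}
V^l_{ux}(k)&=-L_l(k)V^l_{xx}(k),\label{eq:ux}\\
V^l_{uu}(k)&=V^l_{ux}(k)V^l_{xx}(k)^{+}V^l_{xu}(k),\label{eq:uu}\\
V^0_{xx}(k+1)&=\sum_{l=0}^2[A_l\ B_l]V^l(k)[A_l\ B_l]^\top\label{eq:xx}
\end{align}
for $k<T$, with $V^0_{xx}(0)=0$ and $V^j_{xx}(k)=\Sigma^j(k)$ for $j=1,2$ and
$k\le T$. Here ${}^+$ denotes the pseudoinverse.
\end{enumerate}
\end{theorem}

\begin{proof}[of $i.$]
By \eqref{eq:chain}, $\tau$ maximizes $g$ and $D(S,\tau)=g(\tau)$. For every
$\sigma\ge0$ it follows that
\begin{equation*}
\Lambda(\gamma_\sigma,\sigma)=g(\sigma)\le g(\tau)
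\le\Lambda(\gamma_\sigma,\tau),
\end{equation*}
that is,
\begin{equation}
(\sigma-\tau)^\top c(\gamma_\sigma)\le0.
\label{eq:key}
\end{equation}
Obtain $\sigma$ from $\tau$ by raising $\tau_i(k)$ by $\varepsilon$, divide
\eqref{eq:key} by $\varepsilon$, and let $\varepsilon\downarrow0$. Continuity
gives $c^i_k(\gamma_\tau)\le0$. If $\tau_i(k)>0$, we may also lower it, which
gives $c^i_k(\gamma_\tau)=0$. Hence $\gamma_\tau$ is feasible and
$\tau^\top c(\gamma_\tau)=0$. Every feasible $\gamma$ then satisfies
\begin{equation*}
J(\gamma)\ge\Lambda(\gamma,\tau)\ge g(\tau)=J(\gamma_\tau),
\end{equation*}
and by Lemma~\ref{lem:square} the second inequality is strict unless
$\gamma=\gamma_\tau$. So $\gamma_\tau$ is the unique solution and
$J^\star=D(S,\tau)$. Finally, by Proposition~\ref{prop:lag}, the covariances of
a policy $\gamma$ attain the three infima exactly when
$\Lambda(\gamma,\tau)=D(S,\tau)=g(\tau)$, that is, when $\gamma=\gamma_\tau$.
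\end{proof}

\begin{proof}[of $ii.$]
The first claim is contained in \eqref{eq:chain}. Under $\gamma_\tau$ we have
$u^l=-L_lx^l$. This gives \eqref{eq:ux} and $V^l_{uu}=L_lV^l_{xx}L_l^\top$,
which is \eqref{eq:uu} since $XX^+X=X$. The remaining formulas follow from
Lemma~\ref{lem:orth}, because $\hat x(0)=0$ and
$\hat x(k+1)=\sum_l[A_l\ B_l]z^l(k)$.
\end{proof}

\begin{remark}
As in \cite{cuh}, the gains are formed from the Riccati sequence. Any other
optimal $S$ may be used in \eqref{eq:ux}, provided the matrix $Y_l(k)$ formed
from it is invertible. Indeed, finiteness of $D$ forces $Y_l(k)\succeq0$, hence
$Y_l(k)\succ0$. Minimizing \eqref{eq:square} with $V^l_{xx}$ held fixed then
shows that every minimizer satisfies $K_lV^l=0$, which contains \eqref{eq:ux}.
\end{remark}

The theorem takes optimal dual variables as given. Its corollary shows when they
exist, and that the duality gap vanishes for feasible problems even if they do
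not.

\begin{corollary}
If some policy has $c^i_k<0$ for all $i,k$, then $g$ has a maximizer $\tau$, and
\eqref{eq:law} is the unique optimal control law. If \eqref{eq:problem} is
merely feasible, it has a linear optimal policy and
$J^\star=\sup_{\tau\ge0}g(\tau)$.
\end{corollary}

\begin{proof}
If all $c^i_k(\gamma)\le-\delta<0$, then
$g(\tau)\le J(\gamma)-\delta\|\tau\|_1$ by \eqref{eq:chain}. The continuous
function $g$ therefore has a maximizer $\tau$, and Theorem~\ref{thm:main}
applies to $(S_\tau,\tau)$.

For the second claim, raise every $p^i_k$ by $\varepsilon>0$. The problem
becomes strictly feasible and $g$ does not increase. The first claim yields a
policy of the form \eqref{eq:law} with $c^i_k\le\varepsilon$ and
$J\le\sup g\le J^\star$, where $c$, $g$ and $J^\star$ refer to the original
problem. Its inputs $u_j(k)$ are linear in $\omega(0:k-1)$ and $\omega_j(k)$,
all of which player $j$ can compute. Input sequences of this kind are thus
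admissible, and they form a finite-dimensional subspace of $L^2$ on which $J$
and $c$ are continuous. The bound on $J$ bounds the inputs in $L^2$, so they
have a limit point as $\varepsilon\downarrow0$. It is feasible and has cost at
most $\sup g$.
\end{proof}

\subsection{Interpretation of the Corrected Formulas}
\label{sec:interp}

By \eqref{eq:square}, the power multipliers are found offline by maximizing
\begin{equation}
g(\tau)=\kappa(S_\tau,\tau)+\sum_{k<T}\sum_{j=1}^2\tr(R_j(k)\Sigma^j(k)).
\label{eq:g}
\end{equation}
The first term is the Lagrangian of the undelayed feedback $u=-L_0x$. The second
is the price of the delay, and it depends on $\tau$.

One example shows why the statement in \cite{cuh} has to be amended. Take scalar
subsystems, $T=1$, $Q=I_4$,
\begin{equation*}
A=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad B=Q_T=\Sigma(0)=\Sigma(1)=I_2,
\end{equation*}
and the single constraint $\E\|u(0)\|^2\le p$. Then
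$L_j(0)=R_j(0)=1/(2+\tau)$ and
\begin{align*}
\kappa(S_\tau,\tau)&=8-\frac{4}{2+\tau}-p\tau,\\
g(\tau)&=8-\frac{2}{2+\tau}-p\tau.
\end{align*}
For $p=2/9$ we obtain $\tau=1$, $u_j(0)=-x_j(0)/3$ and $J^\star=64/9$.

\emph{1) Domain of the local sub-problems.}
The condition $V^j_{xx}(k)=\Sigma^j(k)$ follows from the definition
\cite[(15)]{cuh}, but it is not imposed in the program \cite[(22)]{cuh}. Without
it the dual is \cite[(25)]{cuh}, which maximizes only the first term of
\eqref{eq:g}. In the example this gives $\tau=3\sqrt2-2$ and the value
$(76-12\sqrt2)/9<J^\star$, so \eqref{eq:sum} would be false.

\emph{2) Weights in the gains.}
The gains \cite[(32)]{cuh} must be formed from principal submatrices of $Q(k)$
and not of $Q$. With $Q$, the example would have $u_j(0)=-x_j(0)/2$, whose power
$1/2$ exceeds $p$.

\emph{3) State covariances.}
In \cite[(31)]{cuh}, each block starts at $\Sigma_x/3$ and is propagated
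separately with noise $\Sigma_w$. The dimensions do not match for $l=1,2$, and
Lemma~\ref{lem:orth} forces \eqref{eq:xx} and the accompanying initial values
under every policy. Since $V^0_{xx}(0)=0$, the inverse there must also become a
pseudoinverse.

The same example with $p=0$ is feasible, yet $g$ has no maximizer. Feasibility
alone therefore does not supply the optimal dual variables that the theorem
presupposes.

\section{CONCLUSIONS}
\label{sec:end}

The two-player decomposition theorem of \cite{cuh}, in corrected form, follows
from the orthogonality relation \eqref{eq:split}, the square \eqref{eq:square}
and the inequality \eqref{eq:key}. Linearity of the optimal policy and absence
of a duality gap come out as conclusions. Gaussianity, controllability and
detectability are never used. The same proof applies to $N$ players who all
share their information after one step, with $l=0,\dots,N$ and with
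$\kappa/(N+1)$ in \eqref{eq:Jl}.

\end{document}
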